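# PAC Learning a Decoding Metric for All Codebooks over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC (probably approximately correct) learnability of discrete memoryless channels has been established in terms of the LM rate, which describes random codebooks. We ask whether one metric, learned from a finite training set, can serve all codebooks. The plug-in and virtual sample algorithms fail at this task, even on a fixed channel as the training size grows. We propose an interval collapsing algorithm, which returns a metric together with a design channel. With probability at least $1-\delta$, the design channel is within total variation $\epsilon$ of the true channel, and every codebook of every length has an error probability under the learned metric at most twice its maximum-likelihood error probability on the design channel. For $A$ equiprobable inputs and $B$ outputs, $50A^3B\ln(4AB/\delta)/\epsilon^2$ samples suffice. Conversely, even a weaker task requires $\Omega((A^3\ln(A/\delta)+AB)/\epsilon^2)$ samples. For every fixed output alphabet, the sample complexity is therefore $\Theta(A^3\ln(A/\delta)/\epsilon^2)$, a factor of order $A^2$ more than suffices to estimate the channel.

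## I. Introduction

A receiver that does not know its channel can learn a decoding metric from training data. Liu, Zhang and Poor [1] showed that on an unknown discrete memoryless channel (DMC), smoothed empirical counts give a metric whose LM rate is close to the mutual information. One of their reasons for learning a metric is that the resulting decoder fits the coding techniques already in use. The LM rate, however, is a property of a random ensemble. It does not say whether a particular code can be decoded with the learned metric.

In this paper, we ask whether a finite training set suffices to learn one metric for all codebooks. The answer is yes, but smoothing the counts does not achieve it. We show that for every narrow band of channels there are one metric and one nearby channel with the following property. On any channel in the band, decoding any codebook with the metric errs at most twice as often as optimal decoding on the nearby channel. Applying this to a confidence band gives a learning algorithm whose training size does not depend on the length or rate of the codebook. The training size is cubic in the number of inputs, and we prove that this is unavoidable.

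Earlier learning guarantees concern random or prescribed codebooks. The data-dependent achievability bound of [3] has an additive penalty that tends to one when the length of the random code grows and the training set is fixed. In [4], [5], a decoder is trained for a given codebook. Fixed metrics for sets of channels are studied in [6]–[8] through achievable rates and error exponents. The channel comparisons in [9]–[11] transfer the performance of codes between channels, but let the decoder depend on the channel.

Our construction draws on two earlier ideas. The first is to couple two channel outputs through the input so as to compare decoders on every codebook, as in the converse bounds of [12], [13]. Those couplings require an inequality between metrics to hold surely, whereas ours requires it only in conditional expectation. The second is the censoring of likelihood ratios in robust testing [14]–[16], which yields least favorable distributions for two hypotheses; see [17] for classification problems. Theorem 2 below is an approximate counterpart for any number of inputs and all codebooks.

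After fixing the notation and the model, we formulate the problem in Section II and state the results in Section III. Section IV works through an example, Section V sketches the proofs, and Section VI concludes. Complete proofs are in the appendices.

### A. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ have finite sizes $A\ge2$ and $B\ge2$. A channel is a transition function $w$ from $\mathcal X$ to $\mathcal Y$, and $w_x=w(\cdot|x)$ is a row of $w$. For probability mass functions (PMFs) $P$ and $Q$, we write $\mathrm{TV}(P,Q)=\frac12\sum_y|P(y)-Q(y)|$, and $D(P\|Q)$ is the relative entropy. The distance between channels is
$$d(w,v)=\max_x\mathrm{TV}(w_x,v_x).$$
The mutual information of $w$ under the input PMF $p$ is $I(p,w)$. The Lebesgue measure of $U\subseteq[0,1]$ is $|U|$. Logarithms are natural.

### B. Communication Model

A codebook $\mathcal C$ is a list of $M\ge2$ words $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^T$, used with equal probabilities. A decoding metric is a function $k:\mathcal X\times\mathcal Y\to[0,\infty)$. Channels and metrics extend to words as products. With ties counted as errors, the error probability of the metric $k$ on the channel $w$ is
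$$P_{\rm e}(\mathcal C,w,k)=\frac1M\sum_{m}\Pr_{\mathbf Y\sim w(\cdot|\mathbf x_m)}\big[k(\mathbf x_{m'},\mathbf Y)\ge k(\mathbf x_m,\mathbf Y)\text{ for some }m'\ne m\big].$$
The error probability of maximum-likelihood decoding on a channel $v$ is
$$P^*(\mathcal C,v)=1-\frac1M\sum_{\mathbf z}\max_m v(\mathbf z|\mathbf x_m).$$
The only property of the LM rate that we use is [2]
$$I_{\rm LM}(p,w,k)\ge -E_{(X,Y)\sim p\times w}\ln\sum_{x'}p(x')\frac{k(x',Y)}{k(X,Y)}.\tag{1}$$

## II. Problem Formulation

As in [1], the training set $S$ consists of $n$ independent input-output pairs with distribution $p\times w$, where $w$ is unknown. We write $N(x,y)$ for the number of occurrences of $(x,y)$ in $S$, and $N(x)=\sum_yN(x,y)$. A learning algorithm is a function of $S$.

In [1], the code rate must stay slightly below the mutual information. For an arbitrary code, we ask instead that it would survive a slight change of the channel if the decoder were told of the change.

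**Definition 1.** A sequence of codebooks $\{\mathcal C_j\}$ has *margin* $\epsilon$ at $w$ if
$$\lim_{j\to\infty}\ \sup_{v:\,d(w,v)\le\epsilon}P^*(\mathcal C_j,v)=0.$$
A metric $k$ is *$\epsilon$-adequate* for $w$ if $P_{\rm e}(\mathcal C_j,w,k)\to0$ for every such sequence.

For example, on a binary symmetric channel with crossover probability $q<1/2-\epsilon$, margin $\epsilon$ means reliability at crossover probability $q+\epsilon$.

Adequacy is asymptotic, and it does not tell the user which codebooks are safe. The next notion is non-asymptotic and does.

**Definition 2.** A channel $v$ is a *design channel* for $(w,k)$ if
$$P_{\rm e}(\mathcal C,w,k)\le 2P^*(\mathcal C,v)\quad\text{for every codebook }\mathcal C\text{ of every length}.\tag{2}$$

If (2) holds and $d(w,v)\le\epsilon$, then $k$ is $\epsilon$-adequate for $w$.

*The Two Learning Tasks:* The weak task is to return an $\epsilon$-adequate metric $K$. The strong task is to return a metric $K$ and a design channel $V$ for $(w,K)$ with $d(w,V)\le\epsilon$. Each must be accomplished with probability at least $1-\delta$, for every $w$. We prove the upper bound for the strong task and the lower bound for the weak task, so both bounds apply to both tasks.

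The design channel takes the place of the learned code rate in [1]. Since $V$ is known, a codebook can be chosen after training and analyzed or simulated on $V$ with any decoder. Twice the resulting error probability bounds that of maximum-metric decoding on the unknown channel.

## III. Theoretical Results

The plug-in algorithm of [1] returns $K(x,y)=N(x,y)/N(x)$ when $N(x)>0$, and the $\alpha$-virtual sample algorithm returns $K(x,y)=N(x,y)+n^\alpha$. Neither solves the weak task.

**Theorem 1.** *If $A\ge3$, there exist a channel $w$ and constant-composition codebooks $\{\mathcal C_j\}$ with margin $1/8$ at $w$ such that the following holds. If $p$ has full support and $K$ is returned by the plug-in algorithm, or by the $\alpha$-virtual sample algorithm for any $\alpha$, then*
$$\lim_{n\to\infty}\Pr\Big[\lim_{j\to\infty}P_{\rm e}(\mathcal C_j,w,K)=\tfrac12\Big]=1.$$

The cause is a pair of inputs with equal rows. Their estimates differ slightly, and over a long codeword the spurious differences outweigh the informative positions. This suggests that a metric should express no difference that the data cannot confirm.

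A *band* is a family $\{J_{x,y}\}$ of closed subintervals of $[0,1]$ of positive length. Its *width* is $\Delta=\sum_{x,y}|J_{x,y}|$. A channel $w$ is in the band if $w(y|x)\in J_{x,y}$ for all $x,y$.

**Definition 3.** Let a band of width $\Delta<1$ contain a channel $w^\circ$. For $\kappa\in[1-\Delta,1]^{\mathcal X}$, put $U_y(\kappa)=\bigcup_x\kappa_xJ_{x,y}$. Suppose that
$$\kappa_x+\sum_y\big|U_y(\kappa)\cap[\kappa_xw^\circ(y|x),1]\big|=1\quad\text{for all }x.\tag{3}$$
The corresponding *collapsed pair* $(k,v)$ is defined, with $t=\kappa_xw^\circ(y|x)$, by
$$k(x,y)=\exp\Big(-\int_{[t,1]\setminus U_y(\kappa)}\frac{dr}{r}\Big),\qquad v(y|x)=t+\big|U_y(\kappa)\cap[t,1]\big|.\tag{4}$$

Thus the uncertain intervals of each output are shrunk to points, on the logarithmic scale for $k$ and on the linear scale for $v$. Equation (3) makes each row of $v$ sum to one.

**Theorem 2.**

1. *Every band of width $\Delta<1$ that contains a channel has a collapsed pair $(k,v)$. For every $w$ in the band, $v$ is a design channel for $(w,k)$ and $d(w,v)\le\Delta$. Moreover, $I_{\rm LM}(p',w,k)\ge I(p',v)$ for every input PMF $p'$.*
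2. *For every $A$, every even $B$ and every $\Delta\in(0,1)$, there is a band of width $\Delta$ with the following property. If $k$ is any metric and $v$ is a design channel for $(w,k)$ for all $w$ in the band, then $d(w,v)\ge\Delta/4$ for some $w$ in the band.*

In the worst case, the construction is thus optimal within a factor of four. We now apply it to a confidence band.

**Definition 4.** The *$\delta$-interval collapsing algorithm* sets $w^\circ(y|x)=N(x,y)/N(x)$ and
$$\rho_x=\sqrt{\frac{\ln(4AB/\delta)}{N(x)}},\qquad J_{x,y}=\Big\{q\in[0,1]:\big|\sqrt q-\sqrt{w^\circ(y|x)}\big|\le\rho_x\Big\}.$$
It returns a collapsed pair of this band. If some $N(x)$ is zero or the width is at least one, it instead returns the constant metric $1$ and the channel with uniform rows.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, and let the $\delta$-interval collapsing algorithm return $(K,V)$. For all $n$, $p$ and $w$, the channel $V$ is a design channel for $(w,K)$ with probability at least $1-\delta/2$. If $p$ has full support and*
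$$n\ge\frac{50B}{\epsilon^2}\Big(\sum_x\frac1{\sqrt{p(x)}}\Big)^2\ln\frac{4AB}{\delta},\tag{5}$$
*then with probability at least $1-\delta$ it is a design channel and also satisfies $d(w,V)\le\epsilon$.*

By (2), every achievability bound on the average error probability over $V$ holds, up to a factor of two, for the learned metric on $w$. This includes error exponents, finite-length bounds and bounds for structured code families. It also includes joint decoding on multiple-access channels, whose codes are codebooks over a product alphabet. Unlike in [1], the training size must depend on $p$, because a codebook may use an input that is rare in training; see (13).

For uniform $p$, the right side of (5) is $50A^3B\ln(4AB/\delta)/\epsilon^2$. The cubic growth is necessary, and no other training distribution avoids it.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $A,B\ge2$, all $\epsilon,\delta\in(0,1/16]$ and every $p$. Suppose that a learning algorithm, which may know $p$, returns an $\epsilon$-adequate metric with probability at least $1-\delta$ for every $w$. Then*
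$$n\ge c\,\frac{A^3\ln(A/\delta)+AB}{\epsilon^2}.$$

For uniform $p$ and fixed $B$, both tasks therefore have sample complexity
$$\Theta\Big(\frac{A^3\ln(A/\delta)}{\epsilon^2}\Big).$$
In the same setting, $O(A\ln(A/\delta)/\epsilon^2)$ samples estimate $w$ within distance $\epsilon$, by the Hoeffding inequality. For fixed $A$, the two theorems agree up to a factor of order $\ln B$. They do not determine the sample complexity when $A$ and $B$ grow together.

## IV. An Example

Take for $w^\circ$ the channel used in the experiments of [1],
$$w^\circ=\begin{bmatrix}0.86&0.10&0.04\\0.04&0.10&0.86\end{bmatrix},$$
and let each entry be uncertain by $\pm0.01$. Then $\kappa_0=\kappa_1=1/1.05$ solves (3). After rescaling the columns of $k$, which does not change the decoder, (4) gives
$$k=\begin{bmatrix}17&1&1\\1&1&17\end{bmatrix},\qquad v=\frac1{105}\begin{bmatrix}87&11&7\\7&11&87\end{bmatrix}.$$
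Any codebook with error probability $10^{-9}$ on $v$ has error probability at most $2\times10^{-9}$ under $k$ on every channel in the band, whatever its length. Here $d(w^\circ,v)\approx0.031$, while $\Delta=0.12$.

## V. Proof Sketch of the Theorems

Theorem 2 rests on a single-letter sufficient condition for (2).

**Lemma 1.** *Let $w$ and $v$ be channels, $k$ a positive metric and $\kappa\in(0,1]^{\mathcal X}$. Suppose that for all $x,x',y$, we have $v(y|x)\ge\kappa_xw(y|x)$ and*
$$v(y|x')-v(y|x)\ge\kappa_xw(y|x)\Big(\frac{k(x',y)}{k(x,y)}-1\Big).\tag{6}$$
*Then $v$ is a design channel for $(w,k)$, and $I_{\rm LM}(p',w,k)\ge I(p',v)$ for every input PMF $p'$.*

The proof couples the output $Y$ of $w$ with an output $Z$ of $v$. Given $Z$, the expected metric ratio of any competing input is at most its likelihood ratio under $v$. This property multiplies over positions without loss, which is why the block length does not appear in (2).

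The next lemma shows that collapsing intervals produces (6).

**Lemma 2.** *Let $U\subseteq[0,1]$ be a finite union of closed intervals of positive length, and let*
$$G(t)=t+|U\cap[t,1]|,\qquad g(t)=\exp\Big(-\int_{[t,1]\setminus U}\frac{dr}r\Big).$$
*Then $G$ and $g$ are constant on each interval contained in $U$, and $g$ is positive on $U$. For all $s,t\in U$,*
$$G(t)-G(s)\ge s\Big(\frac{g(t)}{g(s)}-1\Big).$$

Brouwer's fixed-point theorem supplies a solution of (3). Theorem 3 then follows by bounding the width of the confidence band.

For Theorem 4, we use product codes to obtain necessary conditions for adequacy.

**Lemma 3.** *Suppose that all rows of $w$ have the same support $\mathcal Y_0$, that $\mathrm{TV}(w_a,w_b)\ge4\epsilon>0$, and that $k$ is $\epsilon$-adequate for $w$. Then $k$ is positive on $\mathcal X\times\mathcal Y_0$. Moreover, let $\mathbf u,\mathbf u'$ be words of equal length with $\{u_i,u_i'\}=\{a,b\}$ in at least $t\ge1$ positions, and let $q$ be a PMF on words of that length over $\mathcal Y_0$. Then*
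$$E_{\mathbf Y\sim q}\ln\frac{k(\mathbf u',\mathbf Y)}{k(\mathbf u,\mathbf Y)}\ge0\quad\text{implies}\quad D\big(q\,\|\,w(\cdot|\mathbf u)\big)\ge2t\epsilon^2.$$

**Lemma 4.** *Suppose that all rows of $w$ are supported on two outputs $0$ and $1$, that $\mu_x=w(1|x)\in[1/4,3/4]$ for all $x$, and that $\mu_b-\mu_a=4\epsilon>0$. Let $k$ be $\epsilon$-adequate for $w$, and put $\theta_x=\ln(k(x,1)/k(x,0))$. Then $\theta_b>\theta_a$, and for all $x,x'$,*
$$|\theta_x-\theta_{x'}|\le\frac{24(\theta_b-\theta_a)}{\epsilon}\,|\mu_x-\mu_{x'}|.$$

To obtain the cubic term, we arrange about half of the inputs in a chain whose rows advance in steps of order $\epsilon/A$. Each link receives a further input whose row copies one of its two ends. By Lemma 4, an adequate metric must separate the ends of a constant fraction of the links, and must give each copy the same $\theta$ as its original. The metric therefore identifies the copied end on all these links. This takes order $(A/\epsilon)^2\ln(A/\delta)$ samples per input.

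## VI. Conclusion

DMCs are PAC learnable for all codebooks at once. A finite training set yields a metric and a design channel that bound the error probability of every codebook within a factor of two. For a fixed output alphabet, we have determined the training size up to a constant factor.

Three questions remain. When both alphabets grow, the dependence on them lies between $A^3+AB$ and $A^3B$, up to logarithms. Equation (3) is piecewise linear and can be solved by enumerating its pieces, but we have no method that is polynomial in $A$. Finally, our guarantee concerns exact maximization of the metric and does not cover iterative decoders.

## References

[1] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202, 2024.

[2] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, 2020.

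[3] N. I. Bernardo, J. Zhu, and J. Evans, "Learning channel codes from data: Performance guarantees in the finite blocklength regime," arXiv:2304.10033, 2023.

[4] N. Weinberger, "Generalization bounds and algorithms for learning to communicate over additive noise channels," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[5] A. Tsvieli and N. Weinberger, "Learning maximum margin channel decoders," arXiv:2203.06615, 2022.

[6] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[7] E. Abbe and L. Zheng, "Linear universal decoding for compound channels: A local to global geometric approach," arXiv:0809.5217, 2008.

[8] P. Patel, F. Molina, and A. Guillén i Fàbregas, "Achievable rates and error exponents for a class of mismatched compound channels," arXiv:2505.20523, 2025.

[9] C. E. Shannon, "A note on a partial ordering for communication channels," *Inf. Control*, vol. 1, 1958.

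[10] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[11] A. Samorodnitsky and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," arXiv:2008.07236, 2020.

[12] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785, 2020.

[13] A. Somekh-Baruch, "A single-letter upper bound on the mismatch capacity via multicast transmission," arXiv:2007.14322, 2020.

[14] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[15] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[16] S. A. Kassam, "Robust hypothesis testing for bounded classes of probability densities," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[17] A. Buja, "Simultaneously least favorable experiments, Part II," *Z. Wahrsch. Verw. Gebiete*, vol. 69, 1985.

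[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[19] J. Bretagnolle and C. Huber, "Estimation des densités: Risque minimax," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.

[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

## Appendix A: Proofs of the Lemmas

Both appendices use the standard bounds
$$(\sqrt r-\sqrt q)^2\le D\big(\mathrm{Bern}(r)\,\|\,\mathrm{Bern}(q)\big)\le\frac{(r-q)^2}{q(1-q)}.\tag{7}$$
For $q\in[1/4,3/4]$, the right side is at most $\frac{16}3(r-q)^2$.

### A. Proof of Lemma 1

Summing (6) over $y$ and dividing by $\kappa_x$ gives
$$\Lambda(x,x'):=\sum_yw(y|x)\frac{k(x',y)}{k(x,y)}\le1.$$
For each $x$, define
$$\pi_x(y,z)=w(y|x)\big[\kappa_x\mathbf 1\{z=y\}+v(z|x)-\kappa_xw(z|x)\big].$$
This function is non-negative, and its marginals are $w_x$ and $v_x$. By $\Lambda\le1$ and (6),
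$$\sum_y\pi_x(y,z)\frac{k(x',y)}{k(x,y)}=\kappa_xw(z|x)\frac{k(x',z)}{k(x,z)}+\big(v(z|x)-\kappa_xw(z|x)\big)\Lambda(x,x')\le v(z|x').\tag{8}$$

Fix a codebook. Given the message $m$, draw the pairs $(Y_i,Z_i)$ independently from $\pi_{x_{m,i}}$. Multiplying (8) over positions gives, for all $m'$ and $\mathbf z$,
$$E\Big[\frac{k(\mathbf x_{m'},\mathbf Y)}{k(\mathbf x_m,\mathbf Y)}\mathbf 1\{\mathbf Z=\mathbf z\}\Big]\le v(\mathbf z|\mathbf x_{m'}).$$
The indicator of a decoding error is at most $1$, and also at most the sum of these metric ratios over $m'\ne m$. Hence
$$P_{\rm e}(\mathcal C,w,k)\le\frac1M\sum_{\mathbf z}\sum_m\min\Big\{v(\mathbf z|\mathbf x_m),\ \sum_{m'\ne m}v(\mathbf z|\mathbf x_{m'})\Big\}.$$
For each $\mathbf z$, use the second entry of the minimum for one message maximizing $v(\mathbf z|\mathbf x_m)$, and the first entry for all other messages. The sum over $m$ is then at most
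$$2\Big(\sum_mv(\mathbf z|\mathbf x_m)-\max_mv(\mathbf z|\mathbf x_m)\Big).$$
Summing over $\mathbf z$ and dividing by $M$ proves (2).

Finally, let $X\sim p'$ and $(Y,Z)\sim\pi_X$. By (1), Jensen's inequality conditional on $(X,Z)$, and (8),
$$I_{\rm LM}(p',w,k)\ge-E\ln\sum_{x'}p'(x')\frac{v(Z|x')}{v(Z|X)}=I(p',v).\qquad\blacksquare$$

### B. Proof of Lemma 2

If $0\in U$, then $U$ contains an interval $[0,r_0]$ with $r_0>0$. Hence in all cases $g$ is positive and absolutely continuous on $[\min U,1]$. Almost everywhere,
$$G'(r)=\mathbf 1\{r\notin U\},\qquad g'(r)=\mathbf 1\{r\notin U\}\,g(r)/r.$$
This proves the constancy on intervals. Since $G$ is non-decreasing, the inequality holds for $s=0$.

Let $s>0$. The function $\psi(r)=g(r)/r=\exp\big(\int_{[r,1]\cap U}du/u\big)$ is non-increasing, and
$$G(t)-G(s)-s\Big(\frac{g(t)}{g(s)}-1\Big)=\int_s^t\mathbf 1\{r\notin U\}\Big(1-\frac{\psi(r)}{\psi(s)}\Big)dr.$$
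The integrand is non-negative for $r>s$ and non-positive for $r<s$. The oriented integral is therefore non-negative for either order of $s$ and $t$. $\blacksquare$

### C. Proof of Lemma 3

Write $\mathbf u^r$ for $\mathbf u$ repeated $r$ times. If $d(w,v)\le\epsilon$, then $\mathrm{TV}(v_a,v_b)\ge2\epsilon$. So in each of $rt$ positions there is an output event whose probability under $\mathbf u^r$ exceeds that under $\mathbf u'^r$ by at least $2\epsilon$. Count these events and compare the count with the midpoint of its two means. The Hoeffding inequality [18] gives
$$P^*(\{\mathbf u^r,\mathbf u'^r\},v)\le e^{-2rt\epsilon^2}\quad\text{whenever }d(w,v)\le\epsilon.\tag{9}$$

Suppose that $k(x,y)=0$ for some $y\in\mathcal Y_0$. By (9), the codebooks $\{(x,a)^r,(x,b)^r\}$ have margin $\epsilon$. The transmitted word has metric zero with probability tending to one, which contradicts adequacy. This proves positivity.

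Now suppose that $q$ satisfies the premise of the implication, but
$$D\big(q\,\|\,w(\cdot|\mathbf u)\big)<\gamma'<\gamma<2t\epsilon^2.$$
Let $F_r$ be the event $k(\mathbf u'^r,\mathbf Y)\ge k(\mathbf u^r,\mathbf Y)$. Under the product PMF $q^r$, the logarithm of the metric ratio is a sum of $r$ independent, identically distributed bounded terms with non-negative mean. Hence $q^r(F_r)\ge1/2-o(1)$, by the central limit theorem, or trivially if the terms are constant. By the law of large numbers, $q^r(\mathbf Y)\le e^{r\gamma'}w(\mathbf Y|\mathbf u^r)$ with $q^r$-probability tending to one. Consequently,
$$\beta_r:=w(F_r|\mathbf u^r)\ge e^{-r\gamma'}\big(\tfrac12-o(1)\big).$$

Let $\mathcal C_r$ consist of all concatenations of $\nu_r=\lceil e^{r\gamma}\rceil$ blocks, each equal to $\mathbf u^r$ or $\mathbf u'^r$. By (9) and the union bound, $\{\mathcal C_r\}$ has margin $\epsilon$.

The decoder with metric $k$ errs if some block carries $\mathbf u^r$ and has its output in $F_r$, because replacing that block by $\mathbf u'^r$ does not lower the metric. The blocks are independent under a uniform message, so
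$$P_{\rm e}(\mathcal C_r,w,k)\ge1-(1-\beta_r/2)^{\nu_r}\to1.$$
This contradicts adequacy. $\blacksquare$

### D. Proof of Lemma 4

By Lemma 3, every $\theta_x$ is finite. For $y,y'\in\{0,1\}$,
$$\ln\frac{k(x',y)\,k(x,y')}{k(x,y)\,k(x',y')}=(\theta_{x'}-\theta_x)(y-y').\tag{10}$$
Put $\Theta=\theta_b-\theta_a$. Take $\mathbf u=(a,b)$, $\mathbf u'=(b,a)$ and $q=w(\cdot|\mathbf u)$ in Lemma 3. The relative entropy is zero, so the expectation $-4\epsilon\Theta$ must be negative. Thus $\Theta>0$.

Fix $x,x'$ with $\tau=|\theta_{x'}-\theta_x|>0$, put $\eta=|\mu_{x'}-\mu_x|$, and let $0<h\le1/4$. Let $\mathbf u$ consist of $t$ pairs $(a,b)$ followed by $s=\lceil4\epsilon t\Theta/(\tau h)\rceil$ pairs $(x,x')$. Obtain $\mathbf u'$ by reversing every pair.

Let $q$ be the product PMF that agrees with $w(\cdot|\mathbf u)$ except in the first position of each of the last $s$ pairs. In those positions, the output has mean $\mu_{x'}+h\,\mathrm{sgn}(\theta_{x'}-\theta_x)$.

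By (10), the expectation in Lemma 3 equals $-4\epsilon t\Theta+s\tau h\ge0$. There are at least $2t$ positions with $\{u_i,u_i'\}=\{a,b\}$, so Lemma 3 and (7) give
$$4t\epsilon^2\le\tfrac{16}3\,s\,(h+\eta)^2.$$
Dividing by $t$ and letting $t\to\infty$, we obtain
$$\tau\le\frac{16\,\Theta}{3\epsilon}\cdot\frac{(h+\eta)^2}{h}.$$
If $\eta=0$, letting $h\to0$ contradicts $\tau>0$. Otherwise, $h=\eta/2$ gives $\tau\le24\Theta\eta/\epsilon$. $\blacksquare$

## Appendix B: Proofs of the Theorems

### A. Proof of Theorem 1

Take distinct inputs $a,a',b$ and two outputs $0,1$. Let $w(1|b)=3/4$, let $w(1|x)=1/4$ for $x\ne b$, and let $w(0|x)=1-w(1|x)$.

The first word of $\mathcal C_j$ consists of $j$ pairs $(a,b)$ followed by $j^3$ pairs $(a,a')$. The second and last word reverses every pair. The two words have the same composition. Applying (9) to the first $2j$ positions shows that $\{\mathcal C_j\}$ has margin $1/8$.

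Let $k$ be positive on $\{a,a',b\}\times\{0,1\}$, define $\theta_x$ as in Lemma 4, and suppose that $\theta_a\ne\theta_{a'}$. By (10), the logarithm of the ratio of the two metrics is
$$(\theta_{a'}-\theta_a)\sum_{i=1}^{j^3}(Y_i-Y_i')+O(j).$$
Under either message, the $Y_i$ and $Y_i'$ are independent $\mathrm{Bern}(1/4)$ variables. Since $j=o(j^{3/2})$, the central limit theorem gives $P_{\rm e}(\mathcal C_j,w,k)\to1/2$.

As $n\to\infty$, with probability tending to one, $S$ contains all six pairs in $\{a,a',b\}\times\{0,1\}$. Then $K$ is positive on them, and
$$\theta_x=\ln\frac{N(x,1)+c_n}{N(x)-N(x,1)+c_n},$$
where $c_n$ is $0$ or $n^\alpha$. This expression is strictly increasing in $N(x,1)$.

Condition on all training inputs and on the outputs of $a$. At most one value of the binomial variable $N(a',1)$ then gives $\theta_{a'}=\theta_a$. The largest point probability of this variable tends to zero as $N(a')\to\infty$, which happens almost surely. $\blacksquare$

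### B. Proof of Theorem 2

*Part 1.* Define
$$F_x(\kappa)=1-\sum_y\big|U_y(\kappa)\cap[\kappa_xw^\circ(y|x),1]\big|.$$
The map $F$ is continuous. Since $\sum_y|U_y(\kappa)|\le\Delta$, it sends $[1-\Delta,1]^{\mathcal X}$ into itself. By Brouwer's theorem it has a fixed point $\kappa$, which solves (3). The function $v$ in (4) is then a channel.

Let $G_y$ and $g_y$ be the functions of Lemma 2 for $U=U_y(\kappa)$, and let $w$ be any channel in the band. The points $\kappa_xw(y|x)$ and $\kappa_xw^\circ(y|x)$ both lie in the interval $\kappa_xJ_{x,y}\subseteq U_y(\kappa)$. Therefore
$$v(y|x)=G_y\big(\kappa_xw(y|x)\big)\ge\kappa_xw(y|x),\qquad k(x,y)=g_y\big(\kappa_xw(y|x)\big)>0.$$
Lemma 2 with $s=\kappa_xw(y|x)$ and $t=\kappa_{x'}w(y|x')$ gives exactly (6), so Lemma 1 applies. Finally,
$$\mathrm{TV}(w_x,v_x)=\sum_y\big(w(y|x)-v(y|x)\big)^+\le1-\kappa_x\le\Delta.$$

*Part 2.* Let $\mathcal X=\{1,\dots,A\}$ and $\mathcal Y=\{1,\dots,B\}$. For $0\le j\le A$, define the PMF
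$$q_j(y)=\frac1B+(-1)^y\frac{j\Delta}{AB}.$$
Let $J_{x,y}$ have endpoints $q_{x-1}(y)$ and $q_x(y)$. This band has width $\Delta$.

For $x<A$, the band contains a channel with $w_x=w_{x+1}=q_x$. On this channel, the two constant words with symbols $x$ and $x+1$ have error probability at least $1/2$ at every length. By (2), their error probability on $v$ is at least $1/4$ at every length, which forces $v_x=v_{x+1}$. Hence all rows of $v$ are equal.

The band also contains a channel $w$ with $w_1=q_0$ and $w_A=q_A$. Since $\mathrm{TV}(q_0,q_A)=\Delta/2$, this channel has $d(w,v)\ge\Delta/4$. $\blacksquare$

### C. Proof of Theorem 3

Put $\ell=\ln(4AB/\delta)$. The default pair in Definition 4 always satisfies (2), because its channel has $P^*=1-1/M\ge1/2$.

Condition on the training inputs and suppose that every $N(x)$ is positive. By the Chernoff bound for binomial variables and the first inequality in (7),
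$$\Pr[w(y|x)\notin J_{x,y}]\le2e^{-N(x)\rho_x^2}=2e^{-\ell}.$$
Thus $w$ is outside the band with probability at most $2ABe^{-\ell}=\delta/2$. Theorem 2 now proves the first claim.

Under (5), $np(x)\ge50B\ell$ for every $x$. The Chernoff bound gives
$$\Pr[N(x)<np(x)/2]\le e^{-np(x)/8}\le e^{-\ell}.$$
So with probability at least $1-\delta/2$, we have $N(x)\ge np(x)/2$ for all $x$. On this event,
$$\sum_x\rho_x\sqrt B\le\sqrt{\frac{2B\ell}n}\sum_x\frac1{\sqrt{p(x)}}\le\frac\epsilon5.$$
Also $|J_{x,y}|\le4\rho_x\sqrt{w^\circ(y|x)}+\rho_x^2$. The Cauchy–Schwarz inequality and $\rho_x\sqrt B\le1$ give
$$\Delta\le\sum_x\big(4\rho_x\sqrt B+B\rho_x^2\big)\le5\sum_x\rho_x\sqrt B\le\epsilon.$$
With probability at least $1-\delta$, the band therefore contains $w$ and has width at most $\epsilon<1$. Theorem 2 completes the proof. $\blacksquare$

### D. Proof of Theorem 4

Below, $c_1,c_2,\dots$ are positive absolute constants. For PMFs $P,Q$ and an event $F$, the Bretagnolle–Huber inequality [19] and data processing give, respectively,
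$$P(F^c)+Q(F)\ge\tfrac12e^{-D(P\|Q)},\qquad D(P\|Q)\ge P(F)\ln\frac1{Q(F)}-\ln2.\tag{11}$$
Since $E_P(\ln(Q/P))^+\le E_P(Q/P-1)^+\le\mathrm{TV}(P,Q)$, Pinsker's inequality gives
$$E_P|\ln(P/Q)|\le D(P\|Q)+\sqrt{2D(P\|Q)}.\tag{12}$$

*Step 1: the cubic term for $A\ge3$.* Let $L=\lfloor(A-1)/2\rfloor\ge A/4$ and $\eta=4\epsilon/L$. More than half of the inputs have probability at most $2/A$. Choose $z_1,\dots,z_L$ among them, and choose $L+1$ other inputs $a_0,\dots,a_L$.

For $\sigma\in\{0,1\}^L$, define a channel $w^\sigma$ supported on the outputs $0,1$ by
$$\mu_{a_j}=\tfrac14+j\eta,\qquad\mu_{z_j}=\mu_{a_{j-1+\sigma_j}},$$
with $\mu_x=1/4$ for any remaining input.

For a metric $k$ that is positive on these two outputs, let $\Gamma(k)=\{j:\theta_{a_j}\ne\theta_{a_{j-1}}\}$. Suppose that $k$ is $\epsilon$-adequate for $w^\sigma$, and apply Lemma 4 with $a=a_0$ and $b=a_L$. It has two consequences.

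- Each $|\theta_{a_j}-\theta_{a_{j-1}}|$ is at most $96/L$ times $\theta_{a_L}-\theta_{a_0}>0$. So $\Gamma(k)$ has at least $L_0=\max\{1,L/96\}$ elements.
- We have $\theta_{z_j}=\theta_{a_{j-1+\sigma_j}}$. So $k$ determines $\sigma_j$ for every $j\in\Gamma(k)$.

Let $\sigma$ be uniform. The likelihood of $S$ factors over $j$, so the $\sigma_j$ are independent given $S$. Let $Z_j$ be the absolute log-likelihood ratio between the two values of $\sigma_j$. Each value has posterior probability at least $1/(1+e^{Z_j})\ge e^{-Z_j}/2$.

Given $S$, the probability that $K$ is adequate is therefore zero unless $K$ is positive on the two outputs and $\Gamma(K)$ has at least $L_0$ elements. In the remaining case, it is at most
$$\prod_{j\in\Gamma(K)}\big(1-\tfrac12e^{-Z_j}\big)\le\exp\Big(-\frac12\sum_{j\in\Gamma(K)}e^{-Z_j}\Big).$$

By (7), flipping $\sigma_j$ changes the law of $S$ by a relative entropy of at most $\lambda=32n\eta^2/(3A)$, in either direction. Hence (12) gives $E[Z_j]\le\zeta:=\lambda+\sqrt{2\lambda}$. By Markov's inequality, $\sum_jZ_j\le2L\zeta$ with probability at least $1/2$.

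On this event, the average of $Z_j$ over any set of at least $L_0$ indices is at most $192\zeta$. By Jensen's inequality, the sum of $e^{-Z_j}$ over such a set is at least $L_0e^{-192\zeta}$. It follows that
$$\delta\ge\tfrac12\Big(1-\exp\big(-\tfrac12L_0e^{-192\zeta}\big)\Big).$$
Since $-\ln(1-2\delta)\le4\delta$, we obtain
$$192\zeta\ge\ln\frac{L_0}{8\delta}\ge\ln2.$$
As $L_0\ge A/384$, we also have
$$\ln\frac A\delta\le\ln\frac{L_0}{8\delta}+\ln3072\le13\ln\frac{L_0}{8\delta}.$$
Thus $\zeta\ge c_1\ln(A/\delta)$. Because $\lambda\ge\min\{\zeta/2,\zeta^2/8\}$ and $\zeta\ge(\ln2)/192$, this gives $\lambda\ge c_2\ln(A/\delta)$. Therefore
$$n=\frac{3AL^2\lambda}{512\,\epsilon^2}\ge c_3\frac{A^3\ln(A/\delta)}{\epsilon^2}.$$

*Step 2: the term $AB$, and the case $A=2$.* Now let $L=\lfloor B/2\rfloor$, and label $2L$ outputs as $(j,s)$ with $1\le j\le L$ and $s=\pm1$. Fix distinct inputs $a,b$. For $\sigma\in\{\pm1\}^L$, let
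$$w^\sigma((j,s)|b)=\frac{1+8\epsilon s\sigma_j}{2L},$$
and let every other row be uniform on these outputs. Then $\mathrm{TV}(w^\sigma_a,w^\sigma_b)=4\epsilon$. With $d_{\rm H}$ denoting Hamming distance, (7) gives
$$D(w_b^{\sigma'}\|w_b^\sigma)\le400\,\epsilon^2\,d_{\rm H}(\sigma,\sigma')/L.$$

For a metric $k$ that is positive on these outputs, put
$$f(y)=\ln\frac{k(b,y)}{k(a,y)},\qquad\phi_j=f(j,1)-f(j,-1),\qquad H_k=\Big\{\sigma':\sum_j\sigma_j'\phi_j\le0\Big\}.$$
The set $H_k$ contains at least one member of every pair $\pm\sigma'$.

Suppose that $k$ is $\epsilon$-adequate for $w^\sigma$, and let $\sigma'\in H_k$. Apply Lemma 3 with $\mathbf u=(a,b)$, $\mathbf u'=(b,a)$ and $q=w^{\sigma'}(\cdot|\mathbf u)$. The expectation there is $-(4\epsilon/L)\sum_j\sigma_j'\phi_j\ge0$. Hence $D(w_b^{\sigma'}\|w_b^\sigma)\ge4\epsilon^2$, so $\sigma$ has Hamming distance at least $L/100$ from $H_k$.

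In particular, no metric is adequate for both $w^\sigma$ and $w^{-\sigma}$. The first inequality in (11) gives
$$400\,n\,p(b)\,\epsilon^2\ge\ln\frac1{4\delta}\quad\text{for every input }b.\tag{13}$$
Choose $b$ with $p(b)\le1/A$. Then (13) proves $n\ge c_4A^3\ln(A/\delta)/\epsilon^2$ when $A=2$. It also proves $n\ge c_5AB/\epsilon^2$ when $L<10^5$.

Let $L\ge10^5$. By the bounded differences inequality [20], if a set contains at least half of $\{\pm1\}^L$, then the fraction of points at distance at least $r$ from it is at most $2e^{-r^2/L}$. Each metric is thus adequate for at most a fraction $2e^{-L/10^4}$ of the channels $w^\sigma$.

Let $\sigma$ be uniform. Apply the second inequality in (11) to the joint law of $(\sigma,S)$, the product of its marginals, and the event that $K$ is adequate for $w^\sigma$. This gives
$$I(\sigma;S)\ge(1-\delta)\Big(\frac L{10^4}-\ln2\Big)-\ln2\ge\frac{L}{2\cdot10^4}.$$
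On the other hand, $I(\sigma;S)$ is at most the largest relative entropy between the laws of $S$ under two values of $\sigma$, which is at most $400n\epsilon^2/A$. Hence $n\ge c_6AB/\epsilon^2$.

We have bounded $n$ below by a constant times each of the two terms in the theorem. Averaging the two bounds completes the proof. $\blacksquare$
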